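# Dynamic Regret on the Nuclear-Norm Ball with Few Matrix-Vector Products: A Cube-Root Law up to Logarithms

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dynamic regret bounds for online Frank-Wolfe charge one unit for each linear minimization. On the nuclear-norm ball, that step is a singular vector computation, which is paid for in matrix-vector products. We study learners that access $n\times n$ gradients only through $q$ products per round, over a horizon $T\ge n/q$. The losses are convex and $L$-smooth, have variation at most $V$, and differ from a known function by a drifting affine term. We prove that every randomized learner has worst-case dynamic regret**
$$\Omega\Big(V+\frac Vq\min\big\{n,\ n^{1/3}+n^{1/5}(qLT/V)^{2/5}\big\}\Big).$$
**When only products are charged, this is attained within a factor $O(\log^{2/3}n)$. The main algorithm is a Frank-Wolfe method preconditioned by an outdated gradient. For linear losses, about $n^{1/3}$ products per round are therefore necessary and sufficient for regret $O(V)$, with no eigengap or gradient bound. The characterization extends to all smooth convex losses when $qLT\le nV$. For affine drift, we also quantify the extra cost of additive gradient noise.**

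***Index Terms*—Dynamic regret, Frank-Wolfe algorithm, lower bounds, matrix-vector complexity.**

## I. Introduction

Frank-Wolfe methods appeal in non-stationary learning because their steps are cheap enough to keep up with the data. Kalhan et al. [1] made this case by proving dynamic regret bounds and measuring running times on two problems over a nuclear-norm ball. Their bounds treat each linear minimization as exact and instantaneous. On that ball, however, it is an iterative computation, and the loss drifts while it runs. We ask how far the trade-off between computation and regret can be improved once this cost is counted.

**Dynamic Regret and Its Cost:** A learner plays $X_t$ in $\mathcal X=\{X\in\mathbb R^{n\times n}:\|X\|_*\le1\}$, where $n\ge2$, and incurs $F_t(X_t)$. As in [1], set
$$\mathbf{Reg}_T^D=\sum_{t=1}^T\Big[F_t(X_t)-\min_{\mathcal X}F_t\Big],\qquad V_T=\sum_{t=1}^T\nu_t,\qquad \nu_t=\sup_{\mathcal X}|F_t-F_{t-1}|.\tag{1}$$
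Playing the previous minimizer has regret at most $2V_T$, but reading one gradient takes $n$ products. We allow $q$ products per round.

Consider linear losses, $q=1$, and drift $\delta$ per round. A copy of the gradient that is reread every $n$ rounds is wrong by about $n\delta$. With that copy as a preconditioner, $r$ Lanczos steps reduce the error to about $n\delta/r^2$, while new drift adds $r\delta$. These balance at $r=n^{1/3}$.

Our main result is that no learner does better. Static lower bounds do not show this directly. The learner can read the whole matrix many times over the horizon, and it can reuse its products across the $n^{2/3}$ related eigenvalue problems between two readings.

**Related Work** The bound $O(\sqrt T(1+V_T+\sqrt{D_T}))$ of [1], where $D_T$ is a gradient variation, was improved to $O(\sqrt{T(1+V_T)})$ by Wan, Zhang and Song [2]. Both assume exact linear minimization. With noisy gradients, the statistical rate is $T^{2/3}V_T^{1/3}$ [3]. Approximate Frank-Wolfe steps are analyzed offline in [4]. Recent lower bounds for projection-free learning [5], [6] concern static regret on specially constructed sets accessed through an oracle. Our set is standard and known.

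For one fixed matrix, product lower bounds are known for eigenvectors [7], [8], inverse traces [9], linear systems [10] and low-rank approximation [11]. The closest in technique is Braverman et al. [8]. We use their observation that adaptive products leave a smaller Wishart matrix hidden. Inverses of that hidden matrix appear in [9], and nearly square Wishart matrices in [11]. For changing matrices, product complexity has been studied for the trace [12], [13]. Streaming PCA under drift has been studied statistically, under an eigengap [14]. I know of no earlier result giving the dependence on $n$ proved here.

Our eigenvalue routine is a version of the preconditioned Lanczos method of Morgan and Scott [15]. Spreading the cost of one matrix over about $n$ steps is also the idea behind lazy Hessian updates [16].

**Contributions**

- We prove a lower bound for all randomized product-based learners when $qT\ge n$. It uses only linear or isotropic quadratic losses with $\nu_t\le V/T$ in every round (Theorem 1).
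- We match it up to $\log^{2/3}n$ for affine drift, and for general smooth convex losses when $qLT\le nV$ (Theorem 2).
- For affine drift, we treat additive noise (Theorem 3) and find, up to logarithms, the budgets needed for the rates sought in [1], [2] (Corollary 1).

Sec. II gives the model and the algorithm, and Sec. III the analysis. Sec. IV returns to the benchmarks of [1], and Sec. V concludes. The lemmas are proved in the appendices.

## II. Frank-Wolfe Method with Counted Products

We write $\|\cdot\|$ for the spectral or Euclidean norm and put $\Lambda=\log(2n)$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

The losses are fixed in advance, and the initial function $F_0$ is known. One may take $F_0=0$ when nothing is known. After playing $X_t$, the learner makes at most $q$ adaptive *queries*. A query names a vector $v$ and a linear combination $G$ of gradients $\nabla F_s(X)$, with $s\le t$ and $X\in\mathcal X$. It returns $Gv$ or $G^\top v$, as requested.

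There is no other feedback, and in particular no function values. Randomization, memory and other computation are free. The model includes Frank-Wolfe with gradient averaging, Meta-Frank-Wolfe and projected gradient descent, whenever they access gradients through products.

**Example 1.** The background extraction loss of [1] is $\|M_t-X\|_F^2+\frac12\|X\|_F^2$. The matrix completion loss with a fixed observed set $\Omega$ is $\sum_{(i,j)\in\Omega}(X-M_t)_{ij}^2$. Both have the form
$$F_t(X)=F_0(X)-\langle A_t,X\rangle+c_t,\qquad A_0=0,\quad c_0=0.\tag{2}$$
For such losses $\|A_t-A_{t-1}\|\le\nu_t$, with equality if $c_t=c_{t-1}$.

To describe the algorithm, number the available queries consecutively and call them *ticks*. Tick $j$ belongs to round $\lceil j/q\rceil$.

> **Algorithm 1** Preconditioned Online Frank-Wolfe
>
> 1. **Require** $\gamma\in(0,1]$ and an integer $1\le r\le n$.
> 2. **Initialize** $\hat A=0$ and $X^{(0)}\in\arg\min_{\mathcal X}F_0$.
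> 3. **Refresh, on odd ticks.** In each cycle of $2n$ ticks, read the columns of $\nabla F_0(0)-\nabla F_s(0)$, where $s$ is the round of the cycle's first tick. Store this matrix as $\hat A$ when the cycle ends.
> 4. **Update, on even ticks.** Step $i$ spans ticks $2r(i-1)+1,\dots,2ri$. Let $t_i$ be the round of its first tick. With $\hat A$ as stored at that time, put
> $$G_i=-\nabla F_{t_i}(X^{(i-1)}),\qquad \hat G_i=\hat A-\nabla F_0(X^{(i-1)}).$$
> Obtain $S_i$ from Lemma 3, and set $X^{(i)}=(1-\gamma)X^{(i-1)}+\gamma S_i$.
> 5. **Play** the last completed iterate in each round.

The *stale rule* performs only the refresh and plays a minimizer of $F_0-\langle\hat A,\cdot\rangle$.

### A. Partial Feedback

Under partial feedback, queries use $\nabla F_s(X)+\Xi_s$ in place of $\nabla F_s(X)$ for $s\ge1$. There is one noise matrix per round. The $\Xi_s$ are independent, centered, do not depend on $X$, and satisfy $\mathbb E\|\Xi_s\|_F^2\le\sigma^2$.

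## III. Dynamic Regret Analysis

**Assumption 1.** *Each of $F_0,\dots,F_T$ is convex on $\mathcal X$, with an $L$-Lipschitz gradient in the Frobenius norm.*

**Assumption 2.** *The variation satisfies $V_T\le V$, where $V>0$ is known.*

**Assumption 3.** *The drift is affine, that is, (2) holds.*

Define
$$\kappa=\frac{qLT}{V},\qquad N=\min\big\{n,\ n^{1/3}+n^{1/5}\kappa^{2/5}\big\}.\tag{3}$$

| Reference | Losses | Cost per round | Dynamic regret |
|---|---|---|---|
| [1] | smooth convex | one exact linear minimization | $O(\sqrt T(1+V_T+\sqrt{D_T}))$ |
| [1] | smooth convex | $T^a$ online linear oracles | $O(1+V_T+\mathcal R_T^{\mathcal E}+T^{1-a})$ |
| [2] | smooth convex | one exact linear minimization | $O(\sqrt{T(1+V_T)})$ |
| This work | linear | $q$ products | $\tilde\Theta(V+n^{1/3}V/q)$ |
| This work | smooth convex, affine drift | $q$ products | $\tilde\Theta(V+NV/q)$ |
| This work | smooth convex, $\kappa\le n$ | $q$ products | $\tilde\Theta(V+NV/q)$ |

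TABLE I: Results with exact gradients. $\mathcal R_T^{\mathcal E}$ is the regret of the oracles. Our rows are for the nuclear-norm ball with $qT\ge n$, and $\tilde\Theta$ hides a factor $\Lambda^{2/3}$.

We first limit how much work can be shared among $m$ linear systems with one matrix. Write $\mathcal W_d(p)$ for the law of $\Gamma^\top\Gamma$, where $\Gamma$ is a $p\times d$ standard Gaussian matrix.

**Lemma 1.** *Let $m\ge4$, $p\ge12m$, $d=p-m-1$ and $W\sim\mathcal W_d(p)$. Fix $Y\in\mathbb R^{d\times m}$ with orthonormal columns. A deterministic algorithm observes $Wv_1,\dots,Wv_Q$ for adaptively chosen orthonormal vectors, where $Q\le p/4$. Let $\bar W$ be the conditional mean of $W$ given these observations, and let $M=mY^\top\bar W^{-1}Y$. Then*
$$\frac{\mathbb E\operatorname{tr}M}{m}\le\frac{6Q+2m}{p},\qquad \mathbb E(\|M\|-a)_+\le\frac{225}{a}\quad(a\ge15).\tag{4}$$

If $W$ were known, the first ratio in (4) would equal one. Thus, when $m\ll p$, a small fraction of the $d$ possible products yields only a small fraction of the total value. The proof is in Appendix A. The next lemma turns these linear systems into nearby problems over $\mathcal X$.

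**Lemma 2.** *There are absolute constants $c_0\in(0,1/4]$, $\beta\ge1$ and $\ell_0\in\mathbb N$ with the following property. Let $k\ge1$ and $\ell\ge\ell_0$ be integers with $k\ell^3\le n$, and put $J=\ell^2$. There are random symmetric $n\times n$ matrices $B_1,\dots,B_J$ that always satisfy*
$$\|B_j\|\le\beta J,\qquad\|B_j-B_{j'}\|\le\beta,$$
*and for which the following holds. Put $\phi_j(X)=\frac{k-1}{24}\|X\|_F^2-\langle B_j,X\rangle$. If an algorithm makes at most $c_0k\ell^3$ products with linear combinations of the $B_j$ and outputs $X_1,\dots,X_J\in\mathcal X$, then*
$$\frac1J\sum_{j=1}^J\mathbb E\Big[\phi_j(X_j)-\min_{\mathcal X}\phi_j\Big]\ge\frac1{24}.\tag{5}$$

The proof is in Appendix B. Introducing such a family costs $O(J)$ in variation, and so does visiting all of its members. This balance gives the main result.

**Theorem 1.** *Let $L\ge0$, $V>0$ and $qT\ge n$. For every randomized learner there are losses $F_t(X)=\frac\lambda2\|X\|_F^2-\langle A_t,X\rangle$, with $0\le\lambda\le L$, $A_0=0$ and $\nu_t\le V/T$ for all $t$, such that*
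$$\mathbb E\,\mathbf{Reg}_T^D\gtrsim V\Big(1+\frac Nq\Big).\tag{6}$$

*Proof.* By averaging, it suffices to give random losses that are hard for every deterministic learner. Put $\delta=V/T$.

First take $\lambda=0$. Let $A_t=\pm\delta e_1e_1^\top$ with a fresh uniform sign in odd rounds, and $A_t=0$ in even rounds. Each odd round costs $\delta$ in expectation, which gives the lower bound $V/2$.

Next suppose that integers $k\ge1$ and $\ell\ge\ell_0$ satisfy
$$k\ell^3\le n,\qquad k(k-1)\ell\le\kappa.\tag{7}$$
We prove a lower bound of order $Vk\ell/q$. Let $b=\lfloor c_0k\ell/(4q)\rfloor$. If $b=0$, the bound $V/2$ suffices. Otherwise set
$$\varepsilon=\frac{b\delta}{\beta},\qquad\lambda=\frac{\varepsilon(k-1)}{12}\le\frac{k(k-1)\ell\,\delta}{q}\le L.$$

Divide time into phases of $4Jb$ rounds, each with an independent family from Lemma 2. Within a phase, $A_t$ moves along line segments, at constant speed on each:

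1. It moves from $0$ to $\varepsilon B_1$ in $Jb$ rounds.
2. For $j=1,\dots,J$, it rests at $\varepsilon B_j$ for $b$ rounds. If $j<J$, it then moves to $\varepsilon B_{j+1}$ in $b$ rounds.
3. It returns to $0$ in $(J+1)b$ rounds.

Set $A_t=0$ after the last complete phase. By Lemma 2, every increment has norm at most $\delta$. A phase contains at most $4Jbq\le c_0k\ell^3\le n$ queries. Its length is therefore at most $n/q\le T$, so there are at least $T/(8Jb)$ complete phases.

Condition on the earlier phases. Each query in the current phase is simulated by one product with a linear combination of its $B_j$. During the $j$-th rest the loss is $\varepsilon\phi_j$. Apply (5) to the averages of the $b$ actions played during each rest. By convexity, the phase contributes at least $Jb\varepsilon/24$ to the expected regret. The total is at least
$$\frac{T\varepsilon}{192}=\frac{bV}{192\beta}\gtrsim\frac{Vk\ell}{q}.$$

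It remains to choose $k$ and $\ell$. If $n<\ell_0^3$, then $N$ is bounded and $V/2$ suffices. Otherwise take
$$k=\max\Big\{1,\big\lfloor\min\{n/\ell_0^3,\ \kappa^{3/5}n^{-1/5}\}\big\rfloor\Big\},\qquad\ell=\lfloor(n/k)^{1/3}\rfloor\ge\ell_0.$$
Either $k=1$ or $k^2\ell\le k^{5/3}n^{1/3}\le\kappa$, so (7) holds. Finally,
$$k\ell\ge\tfrac12k^{2/3}n^{1/3}\gtrsim\max\big\{n^{1/3},\min\{n,n^{1/5}\kappa^{2/5}\}\big\}\ge N/2.\qquad\square$$

### A. Matching Results for Preconditioned Frank-Wolfe

The upper bound needs a linear minimization whose error depends on the error of the stored copy, however large the gradient is.

**Lemma 3.** *Let $\hat G\in\mathbb R^{n\times n}$ be known, and let $1\le r\le n$. A randomized procedure, using at most $r$ products with $G$ or $G^\top$, returns $S\in\mathcal X$ of rank at most one with*
$$\mathbb E\big[\|G\|-\langle G,S\rangle\big]\lesssim\frac{\Lambda^2}{r^2}\,\|G-\hat G\|.$$

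The procedure is given in Appendix C. It does not need to know $\|G-\hat G\|$.

**Theorem 2.** *Under Assumptions 1 and 3, Algorithm 1 with $\gamma\in[1/n,1]$ and $r=\lceil(\gamma n\Lambda^2)^{1/3}\rceil$ satisfies*
$$\mathbb E\,\mathbf{Reg}_T^D\lesssim\Big(1+\frac{(n\Lambda^2)^{1/3}}{q\gamma^{2/3}}\Big)V_T+\gamma LT,\tag{8}$$
*and the stale rule has regret at most $2(1+4n/q)V_T$. Under Assumptions 1–3, either the stale rule or a suitably tuned Algorithm 1 attains*
$$\mathbb E\,\mathbf{Reg}_T^D\lesssim V\Big(1+\Lambda^{2/3}\frac Nq\Big).\tag{9}$$
*If $\kappa\le n$, Algorithm 1 attains (9) under Assumptions 1–2 alone.*

*Proof.* Since $1\le\Lambda\le n$, we have $r\le n$ and $r\le2(\gamma n\Lambda^2)^{1/3}$. Let $\Delta_t=F_t-\min_{\mathcal X}F_t$, so that $|\Delta_t-\Delta_{t-1}|\le2\nu_t$ on $\mathcal X$. With $t_0=0$, define
$$h_i=\Delta_{t_i}(X^{(i)}),\qquad\theta_i=\sum_{t_{i-1}<s\le t_i}\nu_s,\qquad\omega_i=\|G_i\|-\langle G_i,S_i\rangle.$$

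*Descent.* The Frobenius diameter of $\mathcal X$ is 2. Smoothness and convexity give
$$h_i\le(1-\gamma)\Delta_{t_i}(X^{(i-1)})+\gamma\omega_i+2L\gamma^2\le(1-\gamma)h_{i-1}+2\theta_i+\gamma\omega_i+2L\gamma^2.$$
Since $h_0=0$,
$$h_i\le2L\gamma+\sum_{j\le i}(1-\gamma)^{i-j}(2\theta_j+\gamma\omega_j).\tag{10}$$

*From steps to rounds.* Round $t$ uses iterate $i(t)=\lfloor q(t-1)/(2r)\rfloor$, and $t-t_{i(t)}\le1+4r/q$. Hence
$$\mathbf{Reg}_T^D\le\sum_th_{i(t)}+2(1+4r/q)V_T.$$
At most $1+2r(u+1)/q$ rounds have $j\le i(t)\le j+u$. Therefore
$$\sum_{t:\,i(t)\ge j}(1-\gamma)^{i(t)-j}\le\gamma\sum_{u\ge0}(1-\gamma)^u\Big(1+\frac{2r(u+1)}q\Big)=1+\frac{2r}{q\gamma}.$$
Combining these bounds, and summing over completed steps,
$$\mathbf{Reg}_T^D\le2\gamma LT+\Big(1+\frac{4r}{q\gamma}\Big)\Big(4V_T+\gamma\sum_i\omega_i\Big).\tag{11}$$

*Age of the copy.* Suppose step $i$ uses the copy of round $s_i$, with $s_i=0$ for the initial copy. Assumption 3 gives
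$$\|G_i-\hat G_i\|=\|A_{t_i}-A_{s_i}\|\le\sum_{s_i<s\le t_i}\nu_s.\tag{12}$$
A given $\nu_s$ occurs in (12) only if step $i$ starts within the $4n$ ticks beginning with the first tick of round $s$. There are at most $1+2n/r\le3n/r$ such steps. Lemma 3 yields
$$\gamma\sum_i\mathbb E\,\omega_i\lesssim\frac{\gamma n\Lambda^2}{r^3}V_T\le V_T,$$
and (8) follows from (11). For the stale rule, the same count charges $2\nu_s$ to at most $1+4n/q$ rounds.

*Tuning.* If $\kappa>n^2$, then $N=n$ and the stale rule gives (9). Otherwise take $\gamma=\min\{1,n^{1/5}\kappa^{-3/5}\}\ge1/n$, with $\gamma=1$ when $\kappa=0$. Both $n^{1/3}\gamma^{-2/3}$ and $\gamma\kappa$ are at most $N$. Since $LT=\kappa V/q$, (8) implies (9).

*General losses.* Let $\psi=F_t-F_s$. The first-order remainders of $F_t$ and $F_s$ at $0$ lie in $[0,L/2]$ on $\mathcal X$. Thus $2\langle\nabla\psi(0),X\rangle\le\psi(X)-\psi(-X)+L$, and
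$$\|\nabla\psi(0)\|\le\sup_{\mathcal X}|\psi|+L/2.$$
Moving from $0$ to $X^{(i-1)}$ changes each of $\nabla F_{t_i}$ and $\nabla F_0$ by at most $L$. So without Assumption 3, the bound on $\|G_i-\hat G_i\|$ in (12) grows by at most $3L$.

By (10), this adds $O(LT\Lambda^2/r^2)$ to the expected regret. If $\kappa\le n$, then $\gamma\ge n^{-2/5}$, and so $\Lambda^2/r^2\le\Lambda^{2/3}(\gamma n)^{-2/3}\le\Lambda^{2/3}\gamma$. The added term is within (9). $\square$

For linear losses the choice is $\gamma=1$, which requires neither $V$ nor $T$. The matrix $\hat G_i$ then changes once per cycle, so a single decomposition serves $2n$ ticks. For nonlinear $F_0$ it may change at every step, and Theorem 2 bounds only the number of products.

### B. Regret Analysis under Partial Feedback

Additive noise contributes a separate term that does not depend on $q$. The lower bound for this term is the argument of [3], adapted to our class.

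**Theorem 3.** *Under Assumptions 1–3 and the feedback of Sec. II-A, suppose $qT\ge n$ and $0<\sigma\le V\sqrt T$. The minimax expected dynamic regret $\mathcal R$ satisfies*
$$V\Big(1+\frac Nq\Big)+(\sigma T)^{2/3}V^{1/3}\ \lesssim\ \mathcal R\ \lesssim\ V\Big(1+\Lambda^{2/3}\frac Nq\Big)+(\sigma T)^{2/3}V^{1/3}.$$

*Proof.* For the upper bound, use blocks of $b=\lceil(\sigma T/V)^{2/3}\rceil$ rounds. Let $\tilde A_t$ be the average of $A_s-\Xi_s$ over the last block completed by round $t$, or zero if there is none. A product with any linear combination of the available $\tilde A_s$ costs one query.

The noiseless block averages have variation at most $2V$. The average noise in a block has expected norm at most $\sigma/\sqrt b$. Hence
$$\sum_t\mathbb E\|\tilde A_t-\tilde A_{t-1}\|\le2V+\frac{2T\sigma}{b^{3/2}}\le4V,\qquad\sum_t\mathbb E\|A_t-\tilde A_t\|\le2bV+\frac{T\sigma}{\sqrt b}.$$
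Run the method of Theorem 2, tuned for $V$, on the losses $F_0-\langle\tilde A_t,\cdot\rangle$. These losses do not depend on the learner, and both bounds of that theorem are affine in the variation. Their expected regret therefore obeys (9). Passing to the true losses adds at most $2\sum_t\mathbb E\|A_t-\tilde A_t\|\lesssim V+(\sigma T)^{2/3}V^{1/3}$.

Theorem 1 gives the first term of the lower bound, and also covers the case $\sigma T\le V$. Otherwise let $b=\lfloor(\sigma T/V)^{2/3}\rfloor\in[1,T]$ and $\varepsilon=bV/(2T)$. Take $F_0=0$ and $A_t=\pm\varepsilon e_1e_1^\top$, with a fresh uniform sign on each complete block and no change afterwards. Then $V_T\le V$. Let $\Xi_t$ be a $\mathcal N(0,\sigma^2)$ multiple of $e_1e_1^\top$.

The two signs give laws for a block's observations with Kullback–Leibler divergence $2b\varepsilon^2/\sigma^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Each round of a complete block thus costs at least $\varepsilon/2$ in expectation. The total is at least $\varepsilon T/4=bV/8$. $\square$

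## IV. Implications for the Benchmarks

In place of experiments, we record what the theorems say about the problems of Example 1. For $\lambda>0$, the losses of Theorem 1 are background extraction losses, up to scaling and a term independent of $X$.

Two targets are natural. One is the tuned Frank-Wolfe rate $V+\sqrt{LTV}$ of [2]. The other is the additive dependence on $V$ that Meta-Frank-Wolfe aims for in [1].

**Corollary 1.** *Consider the class of losses satisfying Assumptions 1–3, with exact feedback and $qT\ge n$. Let $s=\max\{1,\sqrt{LT/V}\}$.*

1. *Worst-case regret $O(V+\sqrt{LTV})$ requires $q\gtrsim(n/s)^{1/3}$.*
2. *Worst-case regret $O(V)$ requires $q\gtrsim\min\{n,n^{1/3}s^{4/3}\}$.*

*In each case, any $q\ge1$ that is at least $\Lambda^{2/3}$ times the stated quantity suffices.*

*Proof.* If $s=1$, necessity follows from (6) and $N\ge n^{1/3}$. Otherwise $\kappa=qs^2$. The first target forces $N\lesssim qs$, and either branch of (3) then gives $n\lesssim q^3s$. The second forces $N\lesssim q$, so $n\lesssim q$ or $ns^4\lesssim q^3$.

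For sufficiency, use (8) with $\gamma=1/s$ and $\gamma=1/s^2$, respectively. If that value is below $1/n$, use the stale rule. $\square$

For example, let $q=1$, $V=1$ and $T\ge n$. Up to the factor $\Lambda^{2/3}$, the minimax regret under affine drift has three regimes:

| Range | Minimax regret |
|---|---|
| $LT\le n^{1/3}$ | $n^{1/3}$ |
| $n^{1/3}\le LT\le n^2$ | $n^{1/5}(LT)^{2/5}$ |
| $LT\ge n^2$ | $n$ |

TABLE II: One product per round and unit variation.

## V. Conclusions and Future Work

For affine drift and $qT\ge n$, we have determined the trade-off between matrix-vector products and dynamic regret on the nuclear-norm ball, up to a factor $\log^{2/3}n$. No choice of step sizes, averaging or online oracles takes a product-based method below (6).

Three questions remain. The logarithmic gap is open. For non-affine drift with $\kappa>n$, the lower bound holds but we have not matched it. Finally, our algorithm stores a dense matrix and queries past gradients, and the optimal regret without these resources may be larger.

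## Appendix A: Proof of Lemma 1

We use the following standard facts about $W\sim\mathcal W_d(p)$.

- **(F1)** If $p>d+3$, then $\mathbb EW^{-1}=\frac{1}{p-d-1}I$ and $\mathbb EW^{-2}=\frac{p-1}{(p-d)(p-d-1)(p-d-3)}I$ [17], [18].
- **(F2)** If $p\ge d$ and $Y$ has $k$ orthonormal columns, then $(Y^\top W^{-1}Y)^{-1}\sim\mathcal W_k(p-d+k)$ [17, Thm. 3.2.11].
- **(F3)** If $d\ge2$, $p\ge d+4$ and $x\ge1$, then $\mathbb P\big(\|W^{-1}\|\ge\frac{e^2p\,x^2}{(p-d+1)^2}\big)\le x^{-(p-d+1)}$ [19, Prop. 10.4].
- **(F4)** For $x\ge0$, $\mathbb P(\|W\|^{1/2}>\sqrt p+\sqrt d+x)\le e^{-x^2/2}$ [20, Thm. II.13].

*Step 1: the hidden matrix.* Let $\mathcal F_i$ be generated by the first $i$ answers, and let $\mathcal E_i=\{v_1,\dots,v_i\}^\perp$. As in [8], we have
$$W=\sum_{j\le i}w_jw_j^\top+W_i,\qquad w_i=R_iv_i+g_i,\tag{13}$$
where $w_i$ is $\mathcal F_i$-measurable and the following hold:

- Given $\mathcal F_{i-1}$, the variable $R_i^2$ is $\chi^2_{p-i+1}$, and $g_i$ is an independent standard Gaussian vector in $\mathcal E_i$.
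- Given $\mathcal F_i$, the matrix $W_i$ is Wishart on $\mathcal E_i$ with $p-i$ degrees of freedom.

To see this inductively, write $W_{i-1}=\Gamma^\top\Gamma$ and rotate the rows so that $\Gamma v_i=R_ie_1$ with $R_i>0$. The restriction of $\Gamma$ to $\mathcal E_i$ remains standard Gaussian and independent of $R_i$. The first row is $w_i^\top$, and the other rows define $W_i$. The new information is $W_{i-1}v_i=R_iw_i$, which is equivalent to $(R_i,g_i)$.

*Step 2: an exact identity.* Define
$$Z_0=Y,\qquad a_i=Z_{i-1}^\top v_i/R_i,\qquad Z_i=Z_{i-1}-w_ia_i^\top.$$
The columns of $Z_i$ lie in $\mathcal E_i$, and $Y=\sum_{i\le Q}w_ia_i^\top+Z_Q$.

Let $\Sigma$ be positive definite on $\mathcal E_Q$, and take its inverse on that space. The map $(y,z)\mapsto\sum_iy_iw_i+\Sigma^{1/2}z$ on $\mathbb R^Q\oplus\mathcal E_Q$ is block triangular and invertible. Its product with its adjoint is $\sum_iw_iw_i^\top+\Sigma$. Consequently
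$$Y^\top\Big(\sum_iw_iw_i^\top+\Sigma\Big)^{-1}Y=\sum_ia_ia_i^\top+Z_Q^\top\Sigma^{-1}Z_Q.\tag{14}$$
By (F1), $\mathbb EW^{-1}=I/m$, and $\mathbb E[W_Q^{-1}\mid\mathcal F_Q]=I/m$ on $\mathcal E_Q$. Taking $\Sigma=W_Q$ and expected traces in (14) gives
$$1=\mathbb E\sum_i\|a_i\|^2+\frac1m\mathbb E\|Z_Q\|_F^2.\tag{15}$$

*Step 3: the residual loses volume slowly.* Let $\rho_i=\det(Z_i^\top Z_i)/\det(Z_{i-1}^\top Z_{i-1})$, and condition on $\mathcal F_{i-1}$. Since $Z_i=(I-w_iv_i^\top/R_i)Z_{i-1}$, this ratio depends on $Z_{i-1}$ only through its column space. We may therefore take its columns $z_1,\dots,z_m$ orthonormal, with $\langle z_1,v_i\rangle=c\in[0,1]$ and the others orthogonal to $v_i$.

Only the first column changes. It becomes $z_1-cv_i-cg_i/R_i$. The orthogonal complement of $z_2,\dots,z_m$ in $\mathcal E_i$ contains $z_1-cv_i$ and has dimension
$$d_i=d-i-m+1\ge p/2+3.$$
Let $g$ be the projection of $g_i$ on this space. For a fixed unit vector $y$ in it,
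$$\rho_i=\big\|\sqrt{1-c^2}\,y-cg/R_i\big\|^2.$$
This is positive almost surely, so full column rank is preserved.

Put $u=1-c^2+c^2\|g\|^2/R_i^2$. The cross term $\rho_i-u$ is odd in $g$, and its absolute value is at most $u|\langle y,g\rangle|/\|g\|$. Averaging over $g\mapsto-g$ gives
$$\mathbb E\log\rho_i\ge\mathbb E\log u+\tfrac12\mathbb E\log\Big(1-\frac{\langle y,g\rangle^2}{\|g\|^2}\Big).$$
By concavity, $\log u\ge c^2\log(\|g\|^2/R_i^2)\ge c^2(1-R_i^2/\|g\|^2)$. Hence
$$\mathbb E\log u\ge c^2\Big(1-\frac{p-i+1}{d_i-2}\Big)\ge-\frac{2m+3}{d_i-2}.$$
The other expectation equals $-\mathbb E\log(1+\chi_1^2/\chi_{d_i-1}^2)$ with independent variables, so it is at least $-1/(d_i-3)$. Together these give $\mathbb E\log\rho_i\ge-6m/p$.

Applying $x\ge1+\log x$ to the eigenvalues of $Z_Q^\top Z_Q$, we obtain
$$\mathbb E\|Z_Q\|_F^2\ge m+\sum_i\mathbb E\log\rho_i\ge m-6mQ/p.$$
So (15) gives $\mathbb E\sum_i\|a_i\|^2\le6Q/p$. It also gives $\mathbb E\|Z_Q\|_F^2\le m$.

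*Step 4: conclusion.* The matrix $\bar W$ corresponds to $\Sigma=(p-Q)I$ in (14). Therefore
$$\frac{\mathbb E\operatorname{tr}M}{m}\le\frac{6Q}{p}+\frac{m}{p-Q}\le\frac{6Q+2m}{p}.$$
Since $p-Q\ge m$, (14) also shows that $M\preceq\mathbb E[mY^\top W^{-1}Y\mid\mathcal F_Q]$. By (F2), $(Y^\top W^{-1}Y)^{-1}\sim\mathcal W_m(2m+1)$. By (F3) and $2e^2<15$,
$$\mathbb P\big(m\|Y^\top W^{-1}Y\|\ge x\big)\le(15/x)^2\qquad(x\ge15).$$
Integrating over $x\ge a$ and applying Jensen's inequality proves the second bound in (4). $\square$

## Appendix B: Proof of Lemma 2

*Construction.* Put $m=kJ$, $p=m\ell=k\ell^3$ and $d=p-m-1$. Take $W$ and $Y$ as in Lemma 1. Split the coordinates of $\mathbb R^m$ into $J$ groups of size $k$. Let $E_j\in\mathbb R^{m\times k}$ be the inclusion of group $j$, and let $P_j=E_jE_j^\top$.

For a constant $a\ge15$ chosen below, define
$$K_j=\begin{pmatrix}2a(I-P_j)&-\sqrt\ell\,Y^\top\\-\sqrt\ell\,Y&(\ell/m)W\end{pmatrix},\qquad B_j=10\ell^2I-K_j.$$
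The block matrix has order $p-1$ and is padded with zeros to order $n$. We have $\|B_j-B_{j'}\|\le2a$.

Let $\zeta=\ell^2(\|W\|/p-9)_+$. If $\ell_0\ge12$ and $9\ell_0^2\ge2a$, then $\|K_j\|\le10\ell^2+\zeta$. Hence
$$B_j\succeq-\zeta I,\qquad\|B_j\|\le20\ell^2+\zeta.\tag{16}$$
By (F4), $\mathbb P(\zeta>0)\le e^{-p/2}$ and $\mathbb E\zeta\lesssim pe^{-p/2}$. We analyze this family first and remove the event $\zeta>0$ at the end.

*The optimum.* Put
$$U=\begin{pmatrix}E_j\\(m/\sqrt\ell)\,W^{-1}YE_j\end{pmatrix},\qquad\Sigma=mE_j^\top Y^\top W^{-1}YE_j,$$
with $U$ padded by zero rows. Then $U^\top K_jU=-\Sigma$. By (F1), $\mathbb EW^{-2}\preceq(2p/m^3)I$. Together with (F2), this gives
$$\frac{\mathbb E\operatorname{tr}U^\top U}{k}\le1+\frac{2p}{m\ell}=3,\qquad\frac{\mathbb E\operatorname{tr}\Sigma^{-1}}{k}=\frac{m+1+k}{m}\le2.$$

The matrix $X^*=U(U^\top U)^{-1}U^\top/k$ lies in $\mathcal X$, has trace one, and has $\|X^*\|_F^2=1/k$. By the arithmetic–geometric mean inequality,
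$$-\langle K_j,X^*\rangle=\frac{\operatorname{tr}\big((U^\top U)^{-1}\Sigma\big)}{k}\ge\Big(\frac{\det\Sigma}{\det U^\top U}\Big)^{1/k}\ge\frac{k^2}{\operatorname{tr}(\Sigma^{-1})\operatorname{tr}(U^\top U)}.$$
The function $1/(xy)$ is convex for $x,y>0$, so the right side has expectation at least $1/6$. Thus
$$\mathbb E\min_{\mathcal X}\phi_j\le\frac1{24}-10\ell^2-\frac16=-10\ell^2-\frac18.\tag{17}$$

*The algorithm.* Fix its random seed. Each of its products is simulated by one product with $W$. After orthogonalizing and adding queries, we may assume it makes $Q=\lfloor c_0p\rfloor$ orthonormal queries to $W$. Let bars denote conditional means given their answers, and let $M$ be as in Lemma 1.

Completing the square in the second block gives
$$-\bar K_j\preceq\big(M-2a(I-P_j)\big)\oplus0.$$
Let $M'$ be $M$ with its eigenvalues capped at $a$. Put $\xi=(\|M\|-a)_+$ and $M_j=P_jM'P_j$. Since $0\preceq M'\preceq aI$ and $M'\preceq M$,
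$$M\preceq M'+\xi I\preceq2M_j+2a(I-P_j)+\xi I,\qquad\|M_j\|_F^2\le a\operatorname{tr}(P_jM).$$
It follows that
$$-\bar K_j\preceq(2M_j\oplus0)+\xi I.\tag{18}$$

Take a singular value decomposition $X_j=\sum_i\tau_ix_iy_i^\top$ of the $j$-th output, and set $\hat X=\frac12\sum_i\tau_i(x_ix_i^\top+y_iy_i^\top)$. Then $\hat X\succeq0$, $\operatorname{tr}\hat X\le1$ and $\|\hat X\|_F\le\|X_j\|_F\le1$. By (16), $(x_i-y_i)^\top\bar B_j(x_i-y_i)\ge-4\bar\zeta$. With (18), this yields
$$\langle\bar B_j,X_j\rangle\le\langle\bar B_j,\hat X\rangle+2\bar\zeta\le10\ell^2+2\|M_j\|_F\|X_j\|_F+\xi+2\bar\zeta.$$
For $0\le x\le1$,
$$\frac{k-1}{24}x^2-2\|M_j\|_F\,x\ge-\frac1{24}-\frac{24\|M_j\|_F^2}{k}.$$
The output $X_j$ is determined by the answers, so $\mathbb E\langle B_j,X_j\rangle=\mathbb E\langle\bar B_j,X_j\rangle$. Averaging over $j$ and using $\sum_jP_j=I$, we get
$$\frac1J\sum_j\mathbb E\phi_j(X_j)\ge-10\ell^2-\frac1{24}-24a\frac{\mathbb E\operatorname{tr}M}{m}-\mathbb E\xi-2\mathbb E\zeta.\tag{19}$$

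*Truncation and constants.* Replace all $B_j$ by zero when $\zeta>0$. The norm bounds of the lemma now hold with $\beta=2a$. The run is unchanged when $\zeta=0$. When $\zeta>0$, the new gaps are nonnegative, and the old ones were at most $k+2\|B_j\|\le41p+2\zeta$.

By (4), (17) and (19), the left side of (5) is therefore at least
$$\frac1{12}-24a\Big(6c_0+\frac2\ell\Big)-\frac{225}{a}-O(pe^{-p/2}).$$
Choose $a$ large, then $c_0$ small, then $\ell_0$ large. Since $p\ge\ell_0^3$, this is at least $1/24$. $\square$

## Appendix C: Proof of Lemma 3

We use the following bound of Kuczyński and Woźniakowski [21]. Run $j$ Lanczos steps on a positive semidefinite matrix of order $d$ from a uniformly random start. The resulting Rayleigh quotient is at least $1-\eta$ times the largest eigenvalue, except with probability $1.648\sqrt d\,e^{-\sqrt\eta(2j-1)}$. For $d\le2n$, $O(\Lambda/\sqrt\eta)$ steps therefore give failure probability at most $(2n)^{-3}$.

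*Reduction and starting point.* Let $H=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix}$, and define $\hat H$ likewise. Their largest eigenvalues are $\lambda=\|G\|$ and $\hat\lambda=\|\hat G\|$. A unit vector $x=(u,v)$ gives $S=2uv^\top\in\mathcal X$ with $\langle G,S\rangle=x^\top Hx$.

Put $h_0=\|G-\hat G\|$. Start from a top eigenvector of $\hat H$. Its Rayleigh quotient for $H$ is at least $\hat\lambda-h_0\ge\lambda-2h_0$. This proves the lemma when $r=O(\Lambda)$. For larger $r$, we always retain the best vector found, so the error never exceeds $2h_0$.

Run Lanczos on $(G-\hat G)^\top(G-\hat G)$ with $\eta=3/4$. Let $h$ be twice the square root of the resulting quotient. On success, $h\in[h_0,2h_0]$. If $h=0$, stop. Otherwise form the known matrix
$$P=(\hat\lambda+2h)I-\hat H\succeq2hI.$$

*One improvement.* Suppose all Lanczos runs succeed. The current quotient $\mu$ lies in $[\hat\lambda-h,\hat\lambda+h]$. Put $K=P^{-1/2}(H-\mu I)P^{-1/2}$. Then
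$$K+I=P^{-1/2}\big(H-\hat H+(\hat\lambda+2h-\mu)I\big)P^{-1/2}.$$
The middle factor has spectrum in $[0,4h]$, so $0\preceq K+I\preceq2I$. A top unit eigenvector $x_*$ of $H$ satisfies $x_*^\top Px_*\le4h$, and so $\lambda_{\max}(K)\ge(\lambda-\mu)/(4h)$.

Each product with $K+I$ costs two queries. Lanczos with accuracy $\eta$ finds a unit vector $z$ with
$$z^\top Kz\ge\frac{\lambda-\mu}{4h}-2\eta.$$
If $z^\top Kz\ge0$, the vector $P^{-1/2}z$ has Rayleigh quotient at least $\mu+2h\,z^\top Kz$, because its squared norm is at most $1/(2h)$. If $z^\top Kz<0$, the retained vector already satisfies this bound. In both cases the new quotient $\mu'$ obeys
$$\lambda-\mu'\le\tfrac12(\lambda-\mu)+4h\eta.$$

*Iteration.* Use $\eta_j=(2/3)^j/12$ for $j=0,1,\dots$. By induction, the error after $j$ improvements is at most $2h(2/3)^j$. The total cost, including the norm estimate and the Rayleigh quotients, is $O(\Lambda(3/2)^{j/2})$. Taking the largest $j$ that fits in $r$ products gives error $O(h_0\Lambda^2/r^2)$.

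There are at most $r\le n$ Lanczos runs, so some run fails with probability at most $n(2n)^{-3}\le r^{-2}$. On that event the error is at most $2h_0$. $\square$
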